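\documentclass[letterpaper,10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\def\x{\mathbf{x}}
\def\X{\mathbf{X}}
\def\K{\mathbf{K}}
\def\om{\mathbf{\Omega}}
\def\R{\mathbb{R}}
\def\N{\mathbb{N}}
\def\cS{\mathcal{S}}
\def\cA{\mathcal{A}}
\def\cB{\mathcal{B}}
\def\cD{\mathcal{D}}

\title{Phantom feasible points in semidefinite representations of chance-constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $\X^*_\epsilon$ be the feasible set of a chance-constraint with risk level $\epsilon$, and let $\X^d_\epsilon=\{\x\in\X:h_d(\x)\geq1-\epsilon\}$ be its outer approximation of order $d$ in Lasserre's semidefinite hierarchy. These sets converge to $\X^*_\epsilon$ in Lebesgue measure. We ask whether optimizing over $\X^d_\epsilon$ gives the right answer in the limit. It does not, even for a linear program with two decision variables and a uniformly distributed right-hand side. For almost every value of a scalar parameter, and along a set of orders of positive upper density, every optimal $h_d$ blows up at decisions which satisfy the constraint with probability zero. Up to logarithms, the blow-up is of order $d^{2n-3}$ at a vertex of the simplex of $\R^n$, and $d^{n-3}$ at the center of the ball ($n\geq4$). The proof also refutes the finite Gibbs phenomenon conjectured by Korda and Henrion. One additional semidefinite constraint restores convergence of optimal values.
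\end{abstract}

\section{Introduction}

A decision $\x$ is to be chosen in a compact set $\X\subset\R^n$ with Lebesgue measure $\lambda$, before observing a noise $\omega\in\om$ with known distribution $\mu$. The decision succeeds if $(\x,\omega)$ belongs to
\[\K=\{(\x,\omega):g_j(\x,\omega)\geq0,\ j=1,\ldots,m\}\subset\X\times\om,\]
where the $g_j$ are polynomials. Write $\K_\x:=\{\omega:(\x,\omega)\in\K\}$ and, for $\epsilon\in(0,1)$, $\X^*_\epsilon:=\{\x\in\X:\mu(\K_\x)\geq1-\epsilon\}$. One wishes to solve
\begin{equation}\label{true}
\min\,\{f(\x):\x\in\mathbf{C}\cap\X^*_\epsilon\}.
\end{equation}

Lasserre \cite{las} proposed to eliminate the noise by solving the semidefinite program
\begin{equation}\label{sdp}
\min_p\,\Big\{\int_{\X\times\om}p\,d(\lambda\otimes\mu):\ p\in\Sigma_d,\quad p-1\in Q_d\Big\},
\end{equation}
where $\Sigma_d$ is the cone of sums of squares (SOS) of degree at most $2d$, and $Q_d$ is the truncated quadratic module of the $g_j$. An optimal solution $p_d$ yields
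\[h_d(\x):=\int_\om p_d(\x,\omega)\,d\mu(\omega)\ \geq\ \mu(\K_\x),\qquad
\X^d_\epsilon:=\{\x\in\X:h_d(\x)\geq1-\epsilon\}\supset\X^*_\epsilon.\]
He proved that $\lambda(\X^d_\epsilon\setminus\X^*_\epsilon)\to0$, and suggested solving, in place of \eqref{true}, the surrogate problem
\begin{equation}\label{surrogate}
\min\,\{f(\x):\x\in\mathbf{C}\cap\X^d_\epsilon\}.
\end{equation}
The question of this paper is: \emph{does the optimal value of \eqref{surrogate} converge to that of \eqref{true}?} Convergence in measure does not decide it, because a global solver can exploit a piece of $\X^d_\epsilon$ however small its volume. Still, one might expect that a minimizer of $\int p$ has no reason to be large far from $\K$.

The method originates in the volume hierarchy of Henrion et al. \cite{hls} and is related to the chance optimization scheme of Jasour et al. \cite{jal}. It was extended to distributionally robust constraints by Lasserre and Weisser \cite{lw}, with $\X$ a box, a simplex or an ellipsoid, and applied to network flows by Weisser et al. \cite{wrm}. Dabbene et al. \cite{dhl} use the same principle for deterministic sets. The guarantees for sets in \cite{las,lw,dhl} are in measure, and the rates of Korda and Henrion \cite{kh} and Schlosser et al. \cite{stl} concern the optimal integral. Jones \cite{jones} obtains Hausdorff convergence of sublevel sets, but from programs that minimize a uniform error. As for pointwise values, Korda and Henrion \cite[Assumption 2]{kh} conjectured that the best $L^1$ polynomial majorants of the indicator function of a compact basic semi-algebraic set can be chosen uniformly bounded.

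\subsection*{Contribution}

We answer the question in the negative, for what may be the simplest chance-constrained problem: meet a random demand $D(\omega)$ at least cost,
\begin{equation}\label{lp}
\min\,\Big\{\sum_ix_i:\ \x\geq0,\ \sum_ix_i\leq1,\ {\rm Prob}\Big(\sum_ix_i\geq D(\omega)\Big)\geq1-\epsilon\Big\}.
\end{equation}
Here $n\geq2$ and $D(\omega)$ is, for instance, uniform on a closed subinterval of $(0,1)$. The function $\x\mapsto\mu(\K_\x)$ is Lipschitz and $\X^*_\epsilon$ is a polytope. Yet for almost every instance, in the sense of Theorem \ref{main}, there are infinitely many orders $d$ at which \emph{every} optimal $h_d$ exceeds $d^{2n-3-o(1)}$ at a point $\x_d$, with $\x_d\to0$. We call these points \emph{phantoms}. They belong to $\X^d_\epsilon$ for all $\epsilon$, although they never meet the demand. Along these orders the surrogate optimal value tends to $0$.

The effect is not confined to the boundary of $\X$: it also occurs at the center of a ball in dimension $n\geq4$. In both cases we determine the exponent of the blow-up. We also disprove the conjecture of \cite{kh}, already in the plane, and we show how to modify \eqref{sdp} so that \eqref{surrogate} converges for all compact data.

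The closest phenomena that we know of concern explicit linear operators: the divergence of spherical Fourier sums at the center of a ball, due to Pinsky \cite{pinsky}, and the divergence of Hermite--Fej\'er interpolation on Jacobi nodes at an endpoint \cite[\S14.6]{szego}. They suggested our models. However, we have no formula for the solutions of \eqref{sdp}, which need not be unique, and so the proof is variational. We compute the sensitivity of the optimal value to a parameter in two ways. The error near the jump of $1_\K$ accounts for only part of this sensitivity, and the remainder must be carried by a spike at the origin.

\section{Notation, definitions and preliminary results}

\subsection{Notation and definitions}

With $d_j:=\lceil\deg(g_j)/2\rceil$ we set $Q_d:=\Sigma_d+\sum_jg_j\Sigma_{d-d_j}$, so that \eqref{sdp} is the conic dual of the moment relaxation of \cite{las}. In \cite{las} this dual is displayed with the condition ``$p\geq1$ on $\K$'' in place of $p-1\in Q_d$. We call this the \emph{pointwise variant}, and we treat both.

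We write $O(d^{-\infty})$ for a quantity which is $O(d^{-k})$ for every $k$. The upper density of $\cD\subset\N$ is $\limsup_N\#(\cD\cap[1,N])/N$. Besides Markov's inequality and Jackson's theorem, we use four classical facts.

\begin{itemize}
\item[(F1)] A univariate polynomial of degree at most $2k$ which is nonnegative on $\R$, on $[0,\infty)$, or on $[a,b]$, equals respectively $S_0$, $S_0+tS_1$, or $S_0+(t-a)(b-t)S_1$, with $S_0\in\Sigma_k$, $S_1\in\Sigma_{k-1}$. In the last case it also belongs to $(t-a)\Sigma_k+(b-t)\Sigma_k$. See \cite[\S1.21]{szego}.

\item[(F2)] There is a polynomial $B$ of degree at most $4k$ with $B\geq1_{[0,\infty)}$ on $\R$ and $\int_{-1}^1(B-1_{[0,\infty)})\,dt=O(1/k)$. It is the Markov--Stieltjes polynomial of the Gauss--Legendre rule with $2k+1$ nodes \cite[\S3.411]{szego}.

\item[(F3)] There is an entire function $b$ of exponential type $2\pi$ (Beurling's majorant), bounded on $\R$, with $0\leq b\leq1$ on $(-\infty,0]$, $b\geq1$ on $[0,\infty)$, and $\int_\R(b-1_{[0,\infty)})\,dt=1/2$. In the notation of Vaaler \cite[Lemma 5]{vaaler}, $b=(1+H+K)/2$. By the Fej\'er--Riesz--Akhiezer theorem \cite[\S7.5]{boas}, applied to $b$ and to $(b-1)/t$,
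\[b(t)=|\beta_0(t)|^2,\qquad b(t)-1=t\,|\beta_1(t)|^2,\qquad t\in\R,\]
where $\beta_0,\beta_1$ are entire, of type at most $\pi$, and bounded on $\R$.

\item[(F4)] For fixed $a,a'\geq0$, the orthonormal polynomials $J_i$ of the weight $u^a(1-u)^{a'}$ on $[0,1]$ satisfy $u^{a+1/2}J_i(u)^2\leq C$ for all $i$ and all $u\in[0,1/2]$. See \cite[Theorem 7.32.2]{szego}.
\end{itemize}

\subsection{Two models and their reduction}

Let $\om=[-1,1]$ and let $\mu$ be any probability measure with a continuous positive density on $\om$. Fix $\sigma\in[0,1)$. For $\kappa\in\{1,2\}$ and a parameter $T>\max_\om\varphi$, put
\[\varphi(\omega):=1-\sigma\omega^\kappa,\qquad D(\omega):=1-\varphi(\omega)/T\in(0,1),\qquad s:=u-D(\omega).\]
We write $D_T$, $s_T$, etc.\ when the parameter matters. In both models $\K=\{(\x,\omega)\in\X\times\om:u(\x)\geq D(\omega)\}$.

\noindent{\bf Model (S).} Here $n\geq2$, $\kappa=1$, $u(\x)=\sum_ix_i$, and $\X$ is the simplex $\{\x\geq0:u(\x)\leq1\}$, as in \eqref{lp}. The $g_j$ are $x_1,\ldots,x_n$, $1-u$, $1\pm\omega$ and $s$. One may also include all their pairwise products; then the ball constraint $M-\Vert\x\Vert^2$ of \cite{las}, with $M\geq1$, lies in $Q_1$ and can be added without changing $Q_d$.

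\noindent{\bf Model (B).} Here $n\geq4$, $\kappa=2$, $u(\x)=\Vert\x\Vert^2$, and $\X$ is the unit ball, so that one must avoid a ball of random radius. The $g_j$ are the products over the seven nonempty subsets of $\{1-u,\,1-\omega^2,\,s\}$.

In both models set $\alpha:=n/\kappa-1\geq1$ and
\[R:=[0,1]\times\om,\qquad L:=\{(u,\omega)\in R:s\geq0\},\qquad d\nu:=u^\alpha\,du\,d\mu(\omega).\]
Note that $|s|<1$ on $R$. In $\R[u,\omega]$ \emph{the degree of $u^i\omega^j$ is understood to be $\kappa i+j$}. Let $\cS_d$ be the cone of sums of squares of polynomials of degree at most $d$, and define
\[\cA_d:=\cS_d\ \mbox{ in (S)},\qquad\cA_d:=\cS_d+u\,\cS_{d-1}\ \mbox{ in (B)},\qquad
\cB_d:=\cS_d+\sum_jg_j\,\cS_{d-d_j}.\]
In (S) the last sum omits the $g_j$ having a factor $x_i$. For the pointwise variant, $\cB_d$ is instead the cone of polynomials of degree at most $2d$ which are nonnegative on $L$. All these cones are closed, since $L$ has nonempty interior \cite[\S4.1]{marshall}. The reduced problem is
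\begin{equation}\label{red}
E_d(T):=\min_P\,\Big\{\int_R(P-1_L)\,d\nu:\ P\in\cA_d,\quad P-1\in\cB_d\Big\}.
\end{equation}
The minimum is attained and is nonincreasing in $d$. For a feasible $P$ we write
\[e:=P-1_L\geq0\ \mbox{ on }R,\qquad H(u):=\int_\om P(u,\omega)\,d\mu(\omega).\]

\begin{lem}\label{cones}
(a) $\cS_k\cA_d\subset\cA_{d+k}$ and $\cA_k\cB_d\subset\cB_{d+k}$. The polynomials $s$, $1-u$, and $u-a$ for $a\leq\min_\om D$, belong to $\cB_1$.

(b) For $0\leq\delta<1$, the substitution $u\mapsto u-\delta s$ maps $\cA_d$ and $\cB_d$ into themselves.

(c) For admissible parameters $T$ and $T'=(1+\delta)T$, the substitution $A_\delta:u\mapsto(1+\delta)u-\delta$ maps $\cB_d(T)$ onto $\cB_d(T')$.

(d) If $p$ is optimal for \eqref{sdp}, its mean $P(u,\omega)$ over $\{\x\in\X:u(\x)=u\}$ is optimal for \eqref{red}. If $P$ is optimal for \eqref{red}, then $P(u(\x),\omega)$ is optimal for \eqref{sdp}.

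(e) $E_d(T)\leq C/d$, with $C$ independent of $T$.
\end{lem}
\begin{IEEEproof}
(a) We have $u-\min D=s+\sigma(1+\omega)/T$ in (S), and $u-\min D=s+\sigma\omega^2/T$ in (B). In (B) we also have $\cB_k\cB_d\subset\cB_{d+k}$, and $u\in\cB_1$. The claims follow.

(b) The substitution does not increase degrees. It sends $s$ to $(1-\delta)s$ and $1-u$ to $(1-u)+\delta s$. It sends $u$ to $(1-\delta)u+\delta D$, and $D\in\cS_1$ in (B).

(c) The substitution sends $1-u$ to $(1+\delta)(1-u)$ and $s_T$ to $(1+\delta)s_{T'}$.

(d) Write $\x=u^{1/\kappa}\xi$ with $\xi\in\X$, $u(\xi)=1$. Then $\lambda$ is a constant multiple of $u^\alpha du\otimes d\xi$, so it suffices to show that both operations preserve feasibility. This is clear for the second one. In (S), for fixed $\xi$, the polynomial $p(u\xi,\omega)$ is feasible for \eqref{red}, because $x_i=\xi_iu$ is a nonnegative combination of $s$ and $1\pm\omega$. In (B), for $q$ of degree at most $k$, write $q(\sqrt u\,\xi,\omega)=q_0+\sqrt u\,q_1$ with $q_0,q_1\in\R[u,\omega]$. The mean of $q^2$ over $\pm\xi$ is $q_0^2+uq_1^2\in\cA_k$, and (a) applies. In both cases we conclude by averaging over $\xi$.

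(e) By (F1), the polynomial $B(s)$ from (F2), with $k=\lfloor d/(2\kappa)\rfloor$, is feasible.
\end{IEEEproof}

\subsection{Where the error lies, to first order}

Define a function $G$ on $R$, and a measure $\Gamma$ on the curve $\{s=0\}$, by
\[G(u,\omega):=\kappa\sqrt{u(1-u)}+|D'(\omega)|\sqrt{1-\omega^2},\qquad
\int f\,d\Gamma:=\frac\pi2\int_\om\big(f\,G\,u^\alpha\big)\big|_{u=D(\omega)}\,d\mu(\omega).\]

\begin{prop}\label{first}
Fix $T$. For every sequence $(P_d)$ of optimal solutions of \eqref{red}, with errors $e_d$, the measures $d\cdot e_d\,\nu$ converge weakly to $\Gamma$. In particular $d\,E_d(T)\to\Gamma(R)$.
\end{prop}
\begin{IEEEproof}
It suffices to prove that $\liminf_d d\int_Ue_d\,d\nu\geq\Gamma(U)$ for every relatively open $U\subset R$, and that $\limsup_d d\,E_d\leq\Gamma(R)$. Put $u=(1-\cos\theta)/2$ and $\omega=-\cos\vartheta$. The polynomials of degree at most $k$ are spanned by the functions $\cos i\theta\cos j\vartheta$ with $\kappa i+j\leq k$, and
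\begin{equation}\label{gauge}
\kappa|\partial_\theta s|+|\partial_\vartheta s|=G.
\end{equation}

\emph{Lower bound.} By Markov's inequality, $P_d\geq\frac12\max_RP_d$ on a square of side $cd^{-2}$ in $R$. As $\int P_d\,d\nu$ is bounded, $\max_RP_d=O(d^{2\alpha+4})$.

Consider a compact arc of $\{s=0\}\cap U$, parametrized by $\omega_0$ in an interval $Z\subset(-1,1)$ on which $D'$ does not change sign. Through each of its points $(\theta_0,\vartheta_0)\in(0,\pi)^2$ draw the line $t\mapsto(\theta_0+\kappa t,\vartheta_0\pm t)$. By \eqref{gauge} the sign can be chosen so that $ds/dt=G>0$ at $t=0$. For small $\delta$, the pairs $(t,\omega_0)\in[-\delta,\delta]\times Z$ are coordinates on a subset of $U$, on which $s$ has the sign of $t$. At $t=0$ we have $du\,d\omega=G\,dt\,d\omega_0$.

On each line $P_d$ is a nonnegative trigonometric polynomial $f(t)$ of degree at most $2d$, with coefficients $O(d^{2\alpha+4})$, and $f\geq1$ on $[0,\delta]$. Let $\zeta$ be smooth, even and supported in $(-\delta,\delta)$, with $0\leq\zeta\leq1=\zeta(0)$. Fix $\eta>0$ and let $h:=\pi/((1+\eta)d)$. Since $2\pi/h-2d=2\eta d$, Poisson summation gives
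\[\int\zeta f\,dt=h\sum_{k\in\mathbb Z}\zeta(kh)f(kh)+O(d^{-\infty})
\geq h\sum_{k\geq0}\zeta(kh)+O(d^{-\infty})=\frac h2+\int_0^\delta\zeta\,dt+O(d^{-\infty}).\]
Hence $\int_{-\delta}^\delta e_d\,dt\geq h/2+O(d^{-\infty})$, uniformly in $\omega_0$. Integrate over $Z$ and sum over finitely many disjoint arcs which carry all but an arbitrarily small part of $\Gamma(U)$. Letting $d\to\infty$ and then $\delta,\eta\to0$ gives the lower bound.

\emph{Upper bound.} Fix a small $\eta>0$. Choose smooth real functions with $\chi_+^2+\chi_-^2+\sum_{k=1}^r\chi_k^2=1$ on $R$, where $\chi_\pm$ is supported in $\{\pm s>0\}$, and each $\chi_k$ is supported in a disc of radius $\eta$ centered on $\{s=0\}\cap R$. Let $G_k$ be the maximum of $G$ on the part of this disc in $R$, and let $\ell_k:=(1-\eta)/(\pi G_k)$. By (F3), the function $F:=\chi_+^2+\sum_k\chi_k^2\,b(\ell_kds)$ satisfies
\begin{equation}\label{F}
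F=\chi_+^2+\sum_k|\chi_k\beta_0(\ell_kds)|^2,\qquad
F-1=s\Big[\Big(\frac{\chi_-}{\sqrt{-s}}\Big)^2+\sum_k\ell_kd\,|\chi_k\beta_1(\ell_kds)|^2\Big].
\end{equation}
Moreover $F-1_L=\sum_k\chi_k^2\,(b-1_{[0,\infty)})(\ell_kds)$, and so
\begin{equation}\label{Ferr}
\lim_{d\to\infty}d\int(F-1_L)\,d\nu=\frac{\pi}{2(1-\eta)}\sum_kG_k\int_\om\chi_k(D(\omega),\omega)^2D(\omega)^\alpha\,d\mu.
\end{equation}
The right-hand side tends to $\Gamma(R)$ as $\eta\to0$. It remains to find a feasible $P$ with $P=F+O(d^{-\infty})$ on $R$.

Each function squared in \eqref{F} is within $O(d^{-\infty})$, on $R$, of a complex polynomial of degree at most $d-3$. Indeed, by the Paley--Wiener theorem, $\beta_l(t)=\beta_l(0)+t\int_{-\pi}^\pi v_l(y)\exp(\mathrm{i}yt)\,dy$ with $v_l\in L^2$. So it suffices to treat $\chi\exp(\mathrm{i}ys)$, uniformly for $|y|\leq\pi\ell_kd$, where $\chi$ is a fixed smooth function supported in the $k$-th disc (or arbitrary if $y=0$). Consider its Fourier coefficient of index $(i,j)$, where $N:=\kappa|i|+|j|>d-3$. By \eqref{gauge}, the phase $\Theta=ys-i\theta-j\vartheta$ satisfies
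\[\kappa|\partial_\theta\Theta|+|\partial_\vartheta\Theta|\geq N-(1-\eta)d\geq\eta N/2\]
on the support of $\chi$, for large $d$. All derivatives of $\Theta/N$ are bounded, so repeated integration by parts shows that the coefficient is $O(N^{-\infty})$. The function is even in $\theta$ and $\vartheta$, so its truncated Fourier series is the required polynomial.

Substituting these polynomials in \eqref{F} gives $P_0,P_1\in\cS_{d-3}$ such that $P_0-F$ and $P_2:=P_0-1-sP_1$ are $O(d^{-\infty})$ on $R$. Thus $P_2$ has degree at most $2d-4$ and cosine coefficients $O(d^{-\infty})$. Let $\mathbf v$ be the vector of the functions $\cos i\theta\cos j\vartheta$ with $\kappa i+j\leq d$. The identity
\[\cos i\theta=2\cos(\lceil i/2\rceil\theta)\cos(\lfloor i/2\rfloor\theta)-\cos((i\bmod2)\theta),\]
used in each variable, gives $P_2=\mathbf v^T\mathbf M\mathbf v$ with $\mathbf M$ symmetric and $\Vert\mathbf M\Vert=O(d^{-\infty})$. Then $P:=P_0+\Vert\mathbf M\Vert\,\mathbf v^T\mathbf v$ belongs to $\cS_d$, and
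\[P-1=sP_1+\mathbf v^T(\mathbf M+\Vert\mathbf M\Vert\,\mathbf I)\mathbf v\in\cB_d.\]
With \eqref{Ferr}, this proves the upper bound.
\end{IEEEproof}

\subsection{Consequences of optimality near the origin}

From now on $T$ ranges over a compact interval $I$ of admissible parameters, and $d$ is large. The constants $c,C>0$ may depend on the model and on $I$, but not on $d$ or on the choice of an optimal solution. Fix $u_0>0$ with $3u_0\leq D_T(\omega)$ on $I\times\om$, and define
\[\Phi(P):=\int_0^{u_0}H(u)\,u^{\alpha-1}\,du=\int_{\{u\leq u_0\}}\frac eu\,d\nu.\]
Proposition \ref{first} does not control $d\,\Phi(P)$, because $1/u$ is unbounded. This is the quantity that will detect the spike.

\begin{lem}\label{flux}
Every optimal solution of \eqref{red} satisfies $\Phi(P)\leq\int(e/u)\,d\nu\leq C/d$.
\end{lem}
\begin{IEEEproof}
By Lemma \ref{cones}(b), $P(u-\delta s,\omega)$ is feasible for small $\delta\geq0$. Hence $\int s\,\partial_uP\,d\nu\leq0$. For fixed $\omega$, the function $u\mapsto s\,e\,u^\alpha$ is continuous and piecewise $C^1$, vanishes at $0$, and is nonnegative at $1$. Its derivative is $u^\alpha\,(s\,\partial_uP+(\alpha+1)e-\alpha De/u)$. Therefore $\alpha\int(De/u)\,d\nu\leq(\alpha+1)E_d(T)$, and we use Lemma \ref{cones}(e).
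\end{IEEEproof}

\begin{lem}\label{sens}
The function $W_d(T):=T^{\alpha+1}E_d(T)$ is differentiable almost everywhere on $I$, its derivative is integrable, and $W_d(T_2)-W_d(T_1)\leq\int_{T_1}^{T_2}W_d'$ for $T_1<T_2$ in $I$. At an interior point of differentiability, every optimal $P$ satisfies
\begin{equation}\label{deriv}
W_d'(T)\leq\alpha T^\alpha\int_{\{u>u_0\}}\frac eu\,d\nu+C\,\Phi(P).
\end{equation}
In particular $W_d'\leq C/d$.
\end{lem}
\begin{IEEEproof}
Let $P$ be optimal at $T$, and let $T'=(1+\delta)T$ with $0<\delta<1$. In (S) put $P_\delta:=P$. In (B) write $P=P_0+u\sum_lq_l^2$ with $P_0\in\cS_d$ and $\deg q_l\leq d-1$. Define polynomials $r_l$ by $q_l(u_0u,\omega)=q_l-ur_l$, and put
\[P_\delta:=P+\delta\sum_l(q_l-ur_l)^2+\delta^2\sum_l(q_l^2+3r_l^2).\]
The identity
\begin{multline}\label{ident}
uq^2+\delta(q-ur)^2+\delta^2(q^2+3r^2)\\
=(u+\delta)(q-\delta r)^2+\delta\Big(u-\frac\delta2\Big)^2r^2+\delta^2(q+r)^2+\delta^2\Big(2-\frac{5\delta}4\Big)r^2
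\end{multline}
shows that $P_\delta\in\cS_d+(u+\delta)\cS_{d-1}$. Also $P_\delta-1\in\cB_d(T)$, and since $u\sum_lq_l^2\leq P$,
\[\sum_l\int(q_l-ur_l)^2\,d\nu=u_0^{-\alpha-1}\sum_l\int_{\{u\leq u_0\}}q_l^2\,d\nu\leq u_0^{-\alpha-1}\,\Phi(P).\]

The substitution $A_\delta$ sends $u+\delta$ to $(1+\delta)u$. So in both models $P_\delta\circ A_\delta$ is feasible at $T'$, by Lemma \ref{cones}(c). The change of variable $v=(1+\delta)u-\delta$ gives
\[W_d(T')\leq T^{\alpha+1}\int_\om\int_{-\delta}^1(P_\delta-1_L)(v,\omega)\,(v+\delta)^\alpha\,dv\,d\mu(\omega),\]
with equality at $\delta=0$. Differentiating at $\delta=0$, we see that the upper right Dini derivative of $W_d$ at $T$ is at most the right-hand side of \eqref{deriv}. By Lemma \ref{flux} it is at most $C/d$.

Next, $W_d$ is lower semicontinuous. Indeed, if $T_k\to T$, optimal solutions at $T_k$ form a bounded sequence. Its limit points are feasible at $T$, by Lemma \ref{cones}(c) and closedness of the cones. A lower semicontinuous function whose upper right Dini derivative is everywhere nonpositive is nonincreasing. Hence $W_d(T)-CT/d$ is nonincreasing, and the remaining claims follow from Lebesgue's theorem on monotone functions.
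\end{IEEEproof}

\begin{lem}\label{local}
Let $\Delta_d(T):=E_d(T)-E_{d+2\kappa}(T)$. Every optimal solution of \eqref{red} satisfies
\[u^{\alpha+1/2}H(u)\leq C\,(\Delta_d+d^{-2})\log d,\qquad0<u\leq u_0.\]
\end{lem}
\begin{IEEEproof}
\emph{Step 1: the mass near the origin.} Let $\psi(t):=1-(1-t^2)^2$. Let $f$ equal $0$ on $(-\infty,0]$, $\psi$ on $[0,1]$, and $1$ on $[1,\infty)$. Its derivative is Lipschitz. With $k:=2\lfloor d/\kappa\rfloor$, Jackson's theorem gives a polynomial $M_0$ of degree at most $k$ such that $0\leq M_0-f\leq Ck^{-2}$ on $[-4,4]$. Chebyshev's growth bound gives $|M_0(t)|\leq2(t/2)^k$ for $|t|\geq4$. So $M:=M_0+3(t/2)^k$ satisfies $M\geq f$ on $\R$ and $M-f\leq Cd^{-2}$ on $[-1,1]$.

By (F1), $M(s)\in\cS_d$ and $(M-\psi)(s)\in\cB_d$. Hence $\hat P:=(1-s^2)^2P+M(s)$ is feasible at order $d+2\kappa$, because
\[\hat P-1=(1-s^2)^2(P-1)+(M-\psi)(s).\]
Its error is $(1-\psi(s))\,e+(M-f)(s)$. Therefore $\int\psi(s)\,e\,d\nu\leq\Delta_d+Cd^{-2}$. Since $\psi(s)\geq s^2\geq u_0^2$ for $u\leq2u_0$, we obtain
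\begin{equation}\label{tail}
\int_{\{u\leq2u_0\}}P\,d\nu\leq C\,(\Delta_d+d^{-2}).
\end{equation}

\emph{Step 2: near the origin only the top degrees contribute.} Let $\eta:=d^{-3}$, $m:=\lceil6u_0^{-2}\log d\rceil$ and
\[\chi(u):=\sum_{i\leq3u_0m/2}\binom mi u^i(1-u)^{m-i}.\]
Then $0\leq\chi\leq1$ on $[0,1]$. By Hoeffding's inequality, $\chi\geq1/2$ on $[0,u_0]$ and $\chi\leq\eta$ on $[2u_0,1]$. By (F1) and Lemma \ref{cones}(a), $\eta^2-\chi^2\in\cB_{\kappa m+1}$.

Write $P=\sum_lw_lq_l^2$ according to the definition of $\cA_d$, with $w_l\in\{1,u\}$. Let $\Vert\cdot\Vert_l$ be the norm of $L^2(w_l\nu)$. Let $\rho_l$ be the orthogonal projection of $\chi q_l$, in this space, onto the polynomials of degree at most $d-\kappa m-2$. Define
\[\tilde P:=(1+\eta)\sum_lw_l\big[(q_l-\chi\rho_l)^2+\eta\rho_l^2\big]\in\cA_d.\]
It is feasible at order $d$, because
\[\tilde P-P=\sum_lw_l\Big[\Big(\sqrt\eta\,(q_l-\chi\rho_l)-\frac{\chi\rho_l}{\sqrt\eta}\Big)^2+\Big(1+\frac1\eta\Big)(\eta^2-\chi^2)\rho_l^2\Big]\in\cB_d.\]
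As $\langle q_l,\chi\rho_l\rangle_l=\Vert\rho_l\Vert_l^2$, we have $\Vert q_l-\chi\rho_l\Vert_l^2\leq\Vert q_l\Vert_l^2-\Vert\rho_l\Vert_l^2$. So $\int P\,d\nu\leq\int\tilde P\,d\nu$ implies
\begin{equation}\label{low}
(1-\eta^2)\sum_l\Vert\rho_l\Vert_l^2\leq\eta\int P\,d\nu\leq Cd^{-3}.
\end{equation}

\emph{Step 3: the pointwise bound.} Let $(J_i)$ and $(U_j)$ be the orthonormal polynomials of $w_lu^\alpha du$ and of $\mu$. The products $J_iU_j$ with $\kappa i+j\leq k$ form an orthonormal basis of the polynomials of degree at most $k$. Suppose that $q=\sum c_{ij}J_iU_j$ involves, for each $j$, at most $N$ indices $i$. Then Cauchy--Schwarz and (F4) give, for $u\leq u_0$,
\[u^{\alpha+1/2}w_l\int q^2\,d\mu=u^{\alpha+1/2}w_l\sum_j\Big(\sum_ic_{ij}J_i(u)\Big)^2\leq CN\Vert q\Vert_l^2.\]
For $q=\chi q_l-\rho_l$ we may take $N=2m+2$, since only the degrees in $(d-\kappa m-2,\,d+\kappa m]$ occur. For $q=\rho_l$ we may take $N=d$. As $\chi\geq1/2$ on $[0,u_0]$, summing over $l$ yields
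\[u^{\alpha+1/2}H(u)\leq Cm\int\chi^2P\,d\nu+Cd\sum_l\Vert\rho_l\Vert_l^2.\]
We conclude by \eqref{tail}, \eqref{low} and the bound $\chi\leq\eta$ on $[2u_0,1]$.
\end{IEEEproof}

\section{Main Result}

Recall that $2\alpha-1=2n-3$ in Model (S), and $2\alpha-1=n-3$ in Model (B).

\begin{thm}\label{main}
Consider \eqref{sdp}, or its pointwise variant, for Model (S) or (B), with any $\mu$ and $\sigma$ as above.

(i) For almost every $T$ there are constants $c,C>0$ and a set $\cD\subset\N$ of positive upper density with the following property. For every $d\in\cD$ and every optimal solution $p_d$, there is a point $\x_d\in\X$ such that
\begin{equation}\label{spike}
u(\x_d)\leq C\Big(\frac{\log d}d\Big)^2,\qquad\mu(\K_{\x_d})=0,\qquad h_d(\x_d)\geq c\,\frac{d^{2\alpha-1}}{(\log d)^{2\alpha}}.
\end{equation}

(ii) The exponent $2\alpha-1$ cannot be increased. For every $T$ and all large $d$, some optimal solution satisfies $h_d\leq Cd^{2\alpha-1}$ on a fixed neighborhood of $0$ in $\X$.
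\end{thm}
\begin{IEEEproof}
(i) It suffices to treat almost every $T$ in a compact interval $I$.

\emph{Step 1: the part of the sensitivity not explained by the jump.} By Proposition \ref{first}, $d\,W_d(T)$ converges, for every $T$, to
\[W(T):=T^{\alpha+1}\Gamma_T(R)=\frac\pi2\int_\om\Big[\kappa\sqrt{\varphi(T-\varphi)}+|\varphi'|\sqrt{1-\omega^2}\Big](T-\varphi)^\alpha\,d\mu.\]
Differentiating first the factor $(T-\varphi)^\alpha$ and then the bracket, we get $W'=V+\gamma$, where
\[V(T):=\alpha T^\alpha\int\frac1u\,d\Gamma_T\geq0,\qquad
\gamma(T):=\frac{\pi\kappa}4\int_\om\varphi^{1/2}(T-\varphi)^{\alpha-1/2}\,d\mu.\]
Let $\gamma_0:=\min_I\gamma>0$. Put $Y_d:=d\,W_d'-V$, and let $I_d$ be the set of interior points of $I$ where $Y_d$ is defined and $Y_d\geq\gamma_0/2$. This set depends only on optimal values.

By Lemma \ref{sens}, $Y_d\leq\Lambda$ for a constant $\Lambda>0$. By the same lemma, for every interval $J=[T_1,T_2]\subset I$,
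\[\liminf_{d\to\infty}\int_JY_d\ \geq\ W(T_2)-W(T_1)-\int_JV\ =\ \int_J\gamma\ \geq\ \gamma_0|J|.\]
On the other hand $\int_JY_d\leq\Lambda|I_d\cap J|+\gamma_0|J|/2$. With $\tau:=\gamma_0/(4\Lambda)$ we obtain
\begin{equation}\label{meas}
\liminf_{d\to\infty}|I_d\cap J|\geq2\tau|J|.
\end{equation}

\emph{Step 2: selection of the orders.} Let $f_N(T):=N^{-1}\#\{d\in[N,2N):T\in I_d\}$. By \eqref{meas} and the reverse Fatou lemma, $\int_J\limsup_Nf_N\geq2\tau|J|$ for every $J$. By Lebesgue's differentiation theorem, $\limsup_Nf_N(T)\geq2\tau$ for almost every $T\in I$. Fix such a $T$.

The numbers $\Delta_d(T)$ are nonnegative, and by telescoping $\sum_{d\geq N}\Delta_d(T)\leq2\kappa E_N(T)\leq C/N$. So for $C_1$ large enough, at most $\tau N/2$ orders $d\in[N,2N)$ have $\Delta_d(T)>C_1d^{-2}$. It follows that
\[\cD:=\{d:\ T\in I_d,\quad\Delta_d(T)\leq C_1d^{-2}\}\]
has at least $\tau N$ elements in $[N,2N)$ for infinitely many $N$. Thus $\cD$ has positive upper density, and we may discard finitely many of its elements.

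\emph{Step 3: the spike.} Let $d\in\cD$, let $p_d$ be optimal, and let $P$ be its mean, as in Lemma \ref{cones}(d). By \eqref{deriv},
\[\frac{\gamma_0}2\leq Y_d(T)\leq\Big[\alpha T^\alpha\,d\int_{\{u>u_0\}}\frac eu\,d\nu-V(T)\Big]+Cd\,\Phi(P).\]
The function $u^{-1}1_{\{u>u_0\}}$ is bounded, and is continuous near the support of $\Gamma_T$. So the bracket tends to $0$ by Proposition \ref{first}. The convergence is uniform over optimal solutions, since the proposition holds for every sequence of them. Hence, for large $d\in\cD$,
\[\int_0^{u_0}H(u)\,u^{\alpha-1}\,du=\Phi(P)\geq\frac{c_1}d\]
with a constant $c_1>0$. By Lemma \ref{local}, for $0<r<u_0$,
\[\int_r^{u_0}H(u)\,u^{\alpha-1}\,du\leq\frac{C\log d}{d^2\sqrt r}.\]
Take $r:=C_2(\log d/d)^2$, with $C_2$ so large that the last bound is at most $c_1/(2d)$. Then
\[\frac{r^\alpha}\alpha\,\max_{[0,r]}H\ \geq\ \int_0^rH(u)\,u^{\alpha-1}\,du\ \geq\ \frac{c_1}{2d}.\]
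Now $H(u)$ is the mean of $h_d$ over $\{\x\in\X:u(\x)=u\}$, and $\K_\x=\emptyset$ when $u(\x)\leq u_0$. This proves \eqref{spike}.

(ii) Take $p_d=P(u(\x),\omega)$ with $P$ optimal for \eqref{red}, so that $h_d(\x)=H(u(\x))$. By Markov's inequality, $H\geq\frac12\max_{[0,u_0]}H$ on a subinterval of $[0,u_0]$ of length $cd^{-2}$. As $\alpha\geq1$, this gives $\Phi(P)\geq cd^{-2\alpha}\max_{[0,u_0]}H$. Now apply Lemma \ref{flux}.
\end{IEEEproof}

\subsection{The surrogate problem does not converge}

In both models $\X^*_\epsilon=\{\x\in\X:u(\x)\geq u_\epsilon\}$, where $u_\epsilon\geq\min_\om D>0$ is the $(1-\epsilon)$-quantile of $D(\omega)$.

\begin{cor}
Let $T$ and $\cD$ be as in Theorem \ref{main}(i). For every $\epsilon\in(0,1)$ and every choice of optimal solutions,
\[\lim_{d\to\infty,\ d\in\cD}\ \min_{\x\in\X^d_\epsilon}u(\x)=0,\qquad\mbox{whereas}\qquad\min_{\x\in\X^*_\epsilon}u(\x)=u_\epsilon>0.\]
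For large $d\in\cD$, every minimizer of the surrogate problem violates the constraint with probability one. Along $\cD$, the Hausdorff distance between $\X^d_\epsilon$ and $\X^*_\epsilon$ tends to that between $\X$ and $\X^*_\epsilon$.
\end{cor}
\begin{IEEEproof}
Since $2\alpha-1\geq1$, \eqref{spike} gives $\x_d\in\X^d_\epsilon$ for large $d\in\cD$, and $\x_d\to0$. The origin is the point of $\X$ farthest from $\X^*_\epsilon$.
\end{IEEEproof}

\subsection{Stokes need not help}

When $\mu$ is uniform, \cite{las} strengthens the moment relaxation by Stokes constraints in the variable $\omega$. In the dual, the conditions of \eqref{sdp} become
\begin{equation}\label{stokes}
p-\partial_\omega(f_2v_2)\in\Sigma_d,\qquad p-1-\partial_\omega(f_1v_1)\in Q_d,
\end{equation}
where $f_1=\prod_jg_j$, $f_2=(1-\omega^2)f_1$, and $v_1,v_2$ are free polynomials of suitable degree. The degenerate case of a constant threshold shows that these constraints are not a general remedy.

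\begin{cor}
If $\sigma=0$ and $\mu$ is uniform, Theorem \ref{main}(i) also holds for every optimal solution of the program with constraints \eqref{stokes}.
\end{cor}
\begin{IEEEproof}
Integrate \eqref{stokes} with respect to $\mu$. The derivatives disappear, because $f_1$ and $f_2$ vanish at $\omega=\pm1$. Each $g_j$ is the product of a polynomial in $\omega$, nonnegative on $\om$, and a polynomial in $\x$ which is $1$ or one of the constraints. Hence $h:=\int p\,d\mu$ satisfies $h\in\Sigma_d$ and $h-1\in Q_d$. Its integral equals that of $p$, which is at most the optimal value of \eqref{sdp}. So $h$, viewed as a polynomial in $(\x,\omega)$, is optimal for \eqref{sdp}.
\end{IEEEproof}

\subsection{The Gibbs phenomenon is not finite}

\begin{cor}\label{gibbs}
Let $\X$ be the simplex of $\R^n$, $n\geq2$, and let $\mathbf A:=\{\x\in\X:\sum_ix_i\geq a\}$. For almost every $a\in(0,1)$ there are $c>0$ and a set of orders $d$ of positive upper density for which every minimizer of
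\[\min\,\Big\{\int_\X p\,d\lambda:\ \deg p\leq2d,\quad p\geq1_{\mathbf A}\mbox{ on }\X\Big\}\]
satisfies $\max_\X p\geq c\,d^{2n-3}/(\log d)^{2n-2}$.
\end{cor}
\begin{IEEEproof}
Consider the pointwise variant of \eqref{red} for Model (S), with $\sigma=0$ and $a=1-1/T$, but with $\cA_d:=\cS_d+u(1-u)\cS_{d-1}$. The mean of a minimizer over the level sets of $u$ is a best univariate majorant of $1_{[a,1]}$ on $[0,1]$ for the weight $u^\alpha$. By (F1) it is feasible for this version of \eqref{red}. It is optimal, because the $\mu$-mean of any feasible $P$ is such a majorant.

Parts (a), (b), (c) and (e) of Lemma \ref{cones} remain true; for (b), apply (F1) to the image of $u(1-u)$. The explicit form of $\cA_d$ was used in only two other places.

In Lemma \ref{sens}, write $P=P_0+u(1-u)\sum_lq_l^2$, and multiply the correction $P_\delta-P$ and the identity \eqref{ident} by $1-u$. All polynomials squared in \eqref{ident} have degree at most $d-1$, and $1-u=(1-u)^2+u(1-u)\in\cA_1$. So $P_\delta\circ A_\delta$ is again feasible. The first-order cost of the correction is at most $2u_0^{-\alpha-1}\Phi(P)$, since $u_0\leq1/2$.

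In Lemma \ref{local}, take $w_l\in\{1,u(1-u)\}$, which (F4) allows. The proof of Theorem \ref{main}(i) then applies unchanged.
\end{IEEEproof}

This problem is invariant under affine maps, so we may place $\X$ in the unit ball with the origin in the interior of $\mathbf A$, as required in \cite{kh}. Hence the conjectured Assumption 2 of \cite{kh} fails for a trapezoid in a triangle.

\subsection{Restoring convergence}

We return to the general setting of the introduction, with $\om$ compact, $\X$ compact and basic semi-algebraic, and $\mu$ arbitrary. Phantoms can be excluded by imposing on $h_d$ a crude upper bound which has no spike. The convergence argument is the usual one for smoothed chance-constraints; see e.g.\ \cite{kl}.

Scale the constraints so that $|g_j|\leq1/2$ on $\X\times\om$. For $k\geq1$, choose a polynomial $q_k$ with
\[0\leq q_k(t)-\min\{1,\max\{0,1+kt\}\}\leq1/k\quad\mbox{on }[-1,1],\]
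and define
\[B_k(t):=q_k(t)^2+t^{2k},\qquad\bar p_k:=\prod_jB_k(g_j),\qquad\bar h_k:=\int_\om\bar p_k\,d\mu.\]
Then $B_k$ is SOS and $B_k\geq1$ on $[0,\infty)$. By (F1) and the identity $\bar p_k-1=\sum_j(B_k(g_j)-1)\prod_{i<j}B_k(g_i)$, the polynomial $\bar p_k$ is feasible for \eqref{sdp} at all large orders. Choose $k(d)\to\infty$ such that $\bar p_{k(d)}$ is feasible at order $d$, and add to \eqref{sdp} the constraint
\begin{equation}\label{cap}
\bar h_{k(d)}-\int_\om p\,d\mu\in Q_d(\X),
\end{equation}
where $Q_d(\X)\subset\R[\x]$ is the truncated quadratic module of the inequalities defining $\X$. This is still a semidefinite program, and $\bar p_{k(d)}$ is feasible for it.

\begin{prop}
Let $\X^d_\epsilon$ be obtained from any feasible solutions of \eqref{sdp} with \eqref{cap}. For every $\epsilon\in(0,1)$ we have $\X^*_\epsilon\subset\X^d_\epsilon$, and every neighborhood of $\X^*_\epsilon$ contains $\X^d_\epsilon$ for all large $d$. Consequently $\lambda(\X^d_\epsilon\setminus\X^*_\epsilon)\to0$. Moreover, for every continuous $f$ and closed $\mathbf C$, the optimal value of \eqref{surrogate} converges to that of \eqref{true}, with the convention $\min\emptyset=+\infty$.
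\end{prop}
\begin{IEEEproof}
The inclusion follows from $p\geq1_\K$. Let $\x_d\in\X^d_\epsilon$ and $\x_d\to\x$ along a subsequence, and write $k=k(d)$. Each factor $B_k(g_j(\x_d,\omega))$ is at most $(1+1/k)^2+4^{-k}$, and it tends to $0$ if $g_j(\x,\omega)<0$. By the reverse Fatou lemma,
\[1-\epsilon\leq\limsup_d\bar h_k(\x_d)\leq\mu(\K_\x),\]
so $\x\in\X^*_\epsilon$. In particular $\X^*_\epsilon$ is closed, and all the assertions follow by compactness of $\X$.
\end{IEEEproof}

\section{Conclusion}

The outer approximations $\X^d_\epsilon$ converge in measure, but optimizing over them can give a wrong answer at arbitrarily high orders, even for linear data. The cause is not numerical error or a bad choice among optimal solutions: optimality itself forces a spike far from the feasible set. The additional constraint \eqref{cap} removes it.

Our argument does not identify the exceptional null set of parameters. It gives a set of orders of positive upper density rather than all large orders, and it says nothing about the intersections $\bigcap_{k\leq d}\X^k_\epsilon$. We also leave open whether phantoms occur when $\X$ is a box, and whether they survive Stokes constraints when $\sigma>0$.

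\begin{thebibliography}{99}
\bibitem{las} J.~B. Lasserre, ``Representation of chance-constraints with strong asymptotic guarantees,'' arXiv:1703.03749, 2017.
\bibitem{hls} D.~Henrion, J.~B. Lasserre and C.~Savorgnan, ``Approximate volume and integration for basic semialgebraic sets,'' \emph{SIAM Review}, vol.~51, pp.~722--743, 2009.
\bibitem{jal} A.~Jasour, N.~S. Aybat and C.~Lagoa, ``Semidefinite programming for chance constrained optimization over semialgebraic sets,'' arXiv:1402.6382.
\bibitem{lw} J.~B. Lasserre and T.~Weisser, ``Distributionally robust polynomial chance-constraints under mixture ambiguity sets,'' arXiv:1803.11500.
\bibitem{wrm} T.~Weisser, L.~Roald and S.~Misra, ``Chance-constrained optimization for non-linear network flow problems,'' arXiv:1803.02696.
\bibitem{dhl} F.~Dabbene, D.~Henrion and C.~Lagoa, ``Simple approximations of semialgebraic sets and their applications to control,'' arXiv:1509.04200.
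\bibitem{kh} M.~Korda and D.~Henrion, ``Convergence rates of moment-sum-of-squares hierarchies for volume approximation of semialgebraic sets,'' arXiv:1612.04146.
\bibitem{stl} C.~Schlosser, M.~Tacchi and A.~Lazarev, ``Convergence rates for the moment-SoS hierarchy,'' arXiv:2402.00436.
\bibitem{jones} M.~Jones, ``Sublevel set approximation in the Hausdorff and volume metric with application to path planning and obstacle avoidance,'' arXiv:2303.06778.
\bibitem{pinsky} M.~A. Pinsky, ``Pointwise Fourier inversion and related eigenfunction expansions,'' \emph{Comm. Pure Appl. Math.}, vol.~47, pp.~653--681, 1994.
\bibitem{szego} G.~Szeg\H{o}, \emph{Orthogonal Polynomials}, 4th ed. American Mathematical Society, 1975.
\bibitem{vaaler} J.~D. Vaaler, ``Some extremal functions in Fourier analysis,'' \emph{Bull. Amer. Math. Soc.}, vol.~12, pp.~183--216, 1985.
\bibitem{boas} R.~P. Boas, \emph{Entire Functions}. Academic Press, 1954.
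\bibitem{marshall} M.~Marshall, \emph{Positive Polynomials and Sums of Squares}. American Mathematical Society, 2008.
\bibitem{kl} R.~Kannan and J.~Luedtke, ``A stochastic approximation method for approximating the efficient frontier of chance-constrained nonlinear programs,'' arXiv:1812.07066.
\end{thebibliography}

\end{document}
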